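# Linear Estimators Can Lose a Power of $\log n$ in Lipschitz Regression on Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Lipschitz function is observed in standard Gaussian noise at $n$ fixed points of a metric space, and the loss is squared error summed over those points. The ratio of the linear minimax risk to the minimax risk $R$ is known to be $O(\log n)$. We show that it can be as large as $(\log n)^{1/4-o(1)}$. The example is an equally spaced design on a torus of growing dimension, with a translation invariant, non-Euclidean pseudometric. We also show that, for every design, the lower bound given by disjointly supported perturbations is within a factor $C\log^2(2+R)$ of the linear minimax risk. The exponent 2 cannot be lowered.

## 0. Introduction

Linear estimators are nearly minimax in many Gaussian problems. For a linear functional over a symmetric convex class they lose a factor of at most 1.25 (Donoho and Liu (1991)). For estimating an entire function they are asymptotically optimal over Sobolev ellipsoids (Pinsker (1980)) and lose at most 1.25 over hyperrectangles (Donoho, Liu and MacGibbon (1990)). The familiar failures involve spatially inhomogeneous classes, such as total variation balls (Donoho and Johnstone (1998), Sadhanala, Wang and Tibshirani (2016)).

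A Lipschitz class is neither an ellipsoid nor a hyperrectangle. On an interval, Low (1989) bounded its minimax risk from below by adding the risks of local problems with disjoint supports, and found that a kernel estimator comes within a small constant of this bound. We ask how much of this comparison survives when the interval is replaced by an arbitrary metric space.

We observe

$$Y_i=f(x_i)+Z_i,\qquad i=1,\dots,n,$$

where the $Z_i$ are independent $N(0,1)$ and

$$|f(x)-f(y)|\le d(x,y). \tag{0.1}$$

The Lipschitz constant and the noise level are absorbed into $d$. Points may be repeated, so $d$ may be a pseudometric. The points together with $d$ are called a design. Let $R$ be the minimax risk over (0.1) for the loss $\sum_i(\hat f_i-f(x_i))^2$, and let $R_L$ be the minimax risk among linear estimators.

Javanmard and Zhang (2012) proved that, over a symmetric polytope defined by $q$ inequalities, a projection estimator is minimax up to a factor $O(\log q)$. (See also Juditsky and Nemirovski (2018).) Applied to (0.1), after the constant functions are split off, this gives $R_L\le CR\log n$. We know of no published Lipschitz example in which $R_L/R$ is unbounded. Our main result, Theorem 2, is the left inequality in

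$$\frac{(\log n)^{1/4}}{(\log\log n)^{8}}\ \le\ \sup_{\text{designs of size }n}\frac{R_L}{R}\ \le\ C\log n\qquad(n\text{ large}). \tag{0.2}$$

Thus the worst ratio lies between two positive powers of $\log n$. We do not determine the exponent, and we make no such claim for Euclidean designs.

In Section 1 we show that Low's method is never far from the truth. If $B$ is the best lower bound it can give, then $B\le R\le R_L\le CB\log^2(2+B)$ for every design. In Section 2 we prove (0.2) and show that the exponent 2 is optimal.

The starting point for Section 2 is a theorem of Austin (2016), which extends one of Friedgut (1998). A function on the $N$-dimensional torus that is Lipschitz for the maximum metric nearly depends on only a few coordinates. A nonlinear estimator can search for these, while a linear one must pay for all $N$. However, a grid on this torus has exponentially many points, and the resulting bound is only a power of $\log\log n$. We reproduce the effect on a torus whose dimension is a power of $\log N$.

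The aim resembles that of the short code of Barak et al. (2015), and the removal of low frequencies by a code follows Khot and Naor (2006). Our torus nevertheless has very many unwanted frequencies of about the same length as the $N$ wanted ones. The main step is to show that the pointwise condition (0.1) excludes them.

Throughout, $c$ and $C$ are positive absolute constants which may change from line to line.

## 1. Lower Bounds

Let $\rho(a,1)$ be the minimax risk for the family $\{N(\theta,1):|\theta|\le a\}$. Then $\rho(a,1)\ge c\min(a^2,1)$, and $\rho(a,1)\to1$ as $a\to\infty$. Put

$$B=\sup\sum_j\rho(|\varphi_j|,1),\qquad |\varphi|^2=\sum_i\varphi(x_i)^2,$$

where the supremum is over families of nonnegative $\frac12$-Lipschitz functions $\varphi_j$ with disjoint supports.

Each $\sum t_j\varphi_j$ with $|t_j|\le1$ satisfies (0.1). These functions form a hyperrectangle, over which the one-dimensional minimax risks add (Donoho, Liu and MacGibbon (1990)). Hence $B\le R$. A large constant function shows that $B\ge1$.

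### a) Local

Sets of design points are counted with multiplicity. Call such a set $S$ an *$r$-core* if $|S|\ge r^{-2}$ and

$$\sum_{x\in S}(f(x)-\bar f_S)^4\le r^4|S|$$

for every $f$ satisfying (0.1), where $\bar f_S$ is the average over $S$. The next proof is a region growing argument in the manner of Leighton and Rao (1999).

**Proposition 1** There is an absolute constant $c_1\in(0,1]$ with the following property. Suppose that $U$ contains no $r$-core and that $0<\eta\le 1/(2\log_2(2+2r^2|U|))$. Then $U$ has subsets of total size at least $|U|/2$, each with fewer than $r^{-2}$ points, at mutual distances at least $h=c_1\eta r$.

**Proof** Let $S\subset U$ have at least $r^{-2}$ points. Take an $f$ which violates the core inequality on $S$ and has median zero there. Suppose that

$$|S\cap\{\pm f>t+h\}|\le(1+\eta)^{-1}|S\cap\{\pm f>t\}|$$

for both signs and all $t\ge0$. Summing the geometric tails gives $\sum_S(f-\bar f_S)^4\le C(h/\eta)^4|S|$, a contradiction if $c_1$ is small.

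So the inequality fails for some $t$, say with the plus sign. Replace $S$ by the two sets $S_1=S\cap\{f>t+h\}$ and $S_2=S\cap\{f\le t\}$. They are at distance at least $h$, we have $0<|S_1|\le|S|/2$, and at most $\eta|S_1|$ points are discarded.

Start with $U$ and repeat until every set has fewer than $r^{-2}$ points. A point belongs to the part $S_1$ at most $\log_2(2+2r^2|U|)$ times. Hence at most $|U|/2$ points are discarded. $\square$

### b) Global

The following theorem is an analogue, for Lipschitz functions, of the higher order Cheeger inequality of Lee, Oveis Gharan and Trevisan (2014).

**Theorem 1** For every design,

$$B\le R\le R_L\le CB\log^2(2+B).$$

**Proof** We construct a linear estimator in stages $j=j_0,\dots,0$. Here $r_j=2^j$, and $j_0$ is chosen so that $r_{j_0}^{-2}>n$. Stage $j$ has two steps.

(i) Choose a maximal matching between unassigned points and points assigned at earlier stages, using only pairs at distance at most $r_j$. Each newly matched point is assigned the estimate of its partner.

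(ii) Among the points still unassigned, choose a maximal disjoint family of $r_j$-cores. Each point of such a core is assigned the average of the $Y_i$ over that core.

Singletons are 1-cores, so every point is eventually assigned. Let $X_j$ be the set assigned at stage $j$. It contains no $r_{j-1}$-core. Put $W=\sum_j r_j^2|X_j|$.

The variance at a point of $X_j$ is at most $r_j^2$. Let $\beta(x)$ be the bias, and let $F_j$ be the sum of $\beta^4$ over the points assigned up to stage $j$. A matched point $x$ with partner $y$ has $\beta(x)^4\le2\beta(y)^4+Cr_j^4$. Therefore $F_j\le3F_{j-1}+Cr_j^4|X_j|$, and

$$\sum_x\beta(x)^2\le\sum_j\Big(r_j^2|X_j|+\frac{F_j}{r_j^2}\Big)\le W+C\sum_i r_i^2|X_i|\sum_{j\ge i}\Big(\frac34\Big)^{j-i}.$$

Thus $R_L\le CW$.

We now bound $B$ from below. Let $D_j$ consist of the points assigned up to stage $j$ which lie within $r_j$ of a point assigned later. By maximality of the matching, each point of $D_j$ either belongs to $X_j$ or was used as a partner at stage $j$. So $|D_j|\le2|X_j|$. Put $X_i'=X_i\setminus\bigcup_{j>i}D_j$. Then

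$$\sum_i r_i^2|X_i\setminus X_i'|\le\sum_j r_{j-1}^2|D_j|\le W/2.$$

Moreover, the distance from $X_i'$ to $X_l$ exceeds $r_{l-1}$ whenever $l\ge i+2$. Keep the indices of one parity, chosen so that $\sum r_i^2|X_i'|\ge W/4$.

Apply Proposition 1 to each of these $X_i'$, with $r=r_{i-1}$ and $\eta=1/(2\log_2(2+2W))$. Write $h_i=c_1\eta r_{i-1}$. For each resulting set $S\subset X_i'$ let

$$\varphi_S(x)=\tfrac12\big[\tfrac12h_i-d(x,S)\big]_+ .$$

These functions are $\frac12$-Lipschitz and have disjoint supports. Also $\min(|\varphi_S|^2,1)\ge h_i^2|S|/16$, since $h_i^2|S|\le1$. Hence $B\ge c\eta^2W\ge cW/\log^2(2+W)$. As $B\ge1$, this gives $W\le CB\log^2(2+B)$. $\square$

## 2. Upper Bounds

We now give upper bounds for $R$ which no linear estimator can approach.

Let $b_1,\dots,b_N\in\{0,\pm1\}^m$ be nonzero, with $b_j\ne\pm b_l$ for $j\neq l$. Fix $\kappa>0$, put $a_j=\kappa b_j$, and let $A$ be the matrix with columns $a_j$. On the torus $T=\mathbb R^m/(2\pi/\kappa)\mathbb Z^m$ define

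$$\Delta(x,y)=\max_j\big|e^{i\langle a_j,x\rangle}-e^{i\langle a_j,y\rangle}\big| .$$

The characters of $T$ are $e_\xi(x)=e^{i\langle\xi,x\rangle}$ for $\xi\in\kappa\mathbb Z^m$. Integrals refer to the uniform probability on $T$, and $\|\cdot\|$ is the $L_2$ norm of a scalar or vector valued function. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the $\ell_1$ norm.

Let $K$ be a large power of two and put $\ell=\log K$. For $K^{-2}\le p\le1$, a *layer of size $p$* is a function $v:T\to[0,1]$ which is $2K$-Lipschitz for $\Delta$ and vanishes outside a set of measure at most $p$.

Wherever a layer is differentiable, $|\langle\nabla v,y\rangle|\le2K\max_j|\langle a_j,y\rangle|$ for all $y$. So $\nabla v$ lies in the convex hull of the vectors $\pm2Ka_j$. The gradient also vanishes where $v=0$. Hence there is a measurable $w:T\to\mathbb R^N$ with

$$\nabla v=Aw\ \text{ a.e.},\qquad |w|_1\le2K,\qquad \int|w|_1\le2Kp. \tag{2.1}$$

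### a) From approximation to risk

**Proposition 2** Let $\Psi$ be a finite orthonormal system in $L_2(T)$ and let $V\ge1$. Suppose that every layer of size $p$ is within $C\sqrt p\,\ell^{-3/2}$ in $L_2$ of some $\sum_{\psi\in\Psi}c_\psi\psi$ with $\sum|c_\psi|\le V$. Suppose also that

$$(KV)^3\log(2|\Psi|)\le N/K^2. \tag{2.2}$$

Let $Q=\lceil2\pi mK\rceil$ and $M=(N/Q^m)^{1/2}$. For large $K$, the equally spaced grid of $Q^m$ points in $T$, with $d=M\Delta$, satisfies

$$R_L\ge N/3,\qquad R\le CN/K^2. \tag{2.3}$$

For every $n\ge Q^m$ there is a design of size $n$ satisfying (2.3).

**Proof** The functions $M\cos\langle a_j,x\rangle$ satisfy (0.1). On the grid they are orthogonal, with squared length $N/2$. Let $u_j$ be the corresponding unit vectors. For a linear estimator $\Gamma Y$ put $\gamma_j=\langle\Gamma u_j,u_j\rangle$. Its average risk over these $N$ functions is at least $\sum_j[\frac12(1-\gamma_j)^2+\gamma_j^2]\ge N/3$.

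Let $\mathcal L$ be the set of functions on $T$ which are bounded by 1 and 1-Lipschitz for $\Delta$. We cover $\mathcal L$ by halving the radius repeatedly, starting from the unit ball about 0.

Suppose $f,f'\in\mathcal L$ and $\|f-f'\|\le\varepsilon$, where $1/K\le\varepsilon\le1$. Then $u=(f-f')/\varepsilon$ is $2K$-Lipschitz, $|u|\le2K$ and $\|u\|\le1$. Its positive part is $\sum_j2^jv_j$, summed over $0\le j\le\log_2(2K)$, where

$$v_0=\min(u_+,1),\qquad v_j=2^{-j}\big[\min(u_+,2^j)-\min(u_+,2^{j-1})\big]\quad(j\ge1).$$

By Chebyshev's inequality, $v_j$ is a layer of size $\min(1,4^{1-j})$. Treat the negative part in the same way. It follows that $u$ is within $C\ell^{-1/2}\le1/8$ of a combination of $\Psi$ whose coefficients have $\ell_1$ norm at most $8KV$.

By Maurey's sampling argument (Pisier (1981)), these combinations are covered by $(4|\Psi|+1)^{CK^2V^2}$ balls of radius $1/8$. So an $\varepsilon$-ball in $\mathcal L$ is covered by that many balls of radius $\varepsilon/4$, and hence by that many balls of radius $\varepsilon/2$ with centers in $\mathcal L$. After $\log_2K$ steps we have a $1/K$-net of $e^H$ elements of $\mathcal L$, where $H\le N/K^2$ by (2.2).

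Now let $f$ satisfy (0.1) on the grid. Then $f/M$ has a 1-Lipschitz extension to $T$. Since $\Delta\le2$, the extension is a constant plus an element of $\mathcal L$. Grid cells have $\Delta$-diameter at most $1/K$. So two elements of $\mathcal L$ within $1/K$ in $L_2$ have root mean square difference at most $3/K$ on the grid. Up to a constant, $f$ is therefore within Euclidean distance $3\sqrt N/K$ of one of $e^H$ fixed vectors.

Estimate the mean of $f$ by $\bar Y$, and estimate the centered part by least squares over these vectors after centering them. The usual risk bound for least squares over a finite set gives $R\le C(1+H+N/K^2)\le CN/K^2$.

If $n>Q^m$, put the extra observations at one new point at distance $M$ from the grid. This increases $R$ by at most 1. The cosines, extended by zero, still give $R_L\ge N/3$. $\square$

### b) A torus of small dimension

We need $N$ nearly orthogonal vectors in a lattice of dimension $m\ll N$. We also need every lattice point of moderate length near a sparse real combination of them to be an integer combination. Write $A_S$ for the submatrix of $A$ with columns indexed by $S$. Property (2.4) below is the restricted isometry property of Candès and Tao (2005).

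**Proposition 3** There are absolute constants $C_0$ and $\delta_0\in(0,\frac14]$ with the following property. Let $s\ge2$ and $N\ge m\ge C_0s\log N$, with $m$ large. Put $\kappa=(2/m)^{1/2}$ and $\mu=1/(26\sqrt s)$. Then there are a prime $P$, a vector $z\in\mathbb Z^m$ and vectors $b_j$ as above such that every $a_j$ lies in

$$\Lambda=\kappa\{y\in\mathbb Z^m:\langle y,z\rangle\equiv0\bmod P\}$$

and the following hold.

a) For $|S|\le s$,

$$\|A_S^{\mathsf T}A_S-I\|_{\rm op}\le\mu|S|^{1/2}. \tag{2.4}$$

b) Suppose that $\xi\in\Lambda$, $|\xi|\le m$ and $|\xi-A\zeta|\le\delta_0$, where $\zeta\in\mathbb R^N$ has at most $s$ nonzero entries. Then $\xi=Ak$ for some $k\in\mathbb Z^N$ with $|k-\zeta|\le\frac12$.

**Proof** Take a prime $P\in[e^{m/10},2e^{m/10}]$ and let $z$ be uniform modulo $P$. Let $\nu$ be the law of the difference of two independent uniform elements of $\{0,1\}^m$. By the Cauchy–Schwarz inequality, $\nu\{b:\langle b,z\rangle\equiv0\}\ge1/P$ for every $z$. Given $z$, draw the $b_j$ independently from $\nu$ conditioned on this event.

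Fix $S$ with $|S|=t\le s$. A subspace of dimension less than $s$ modulo $P$ has $\nu$-measure at most $2^{s-m}$, because at least $m-s$ coordinates are determined by the others. So the $b_j$, $j\in S$, are linearly dependent modulo $P$ with probability at most $sP2^{s-m}$.

On the event of linear independence, each value of $(z,(b_j)_{j\in S})$ has probability at most $P^{t-m}\prod\nu(b_j)$. This is its probability in the model where the $b_j$ are i.i.d. with law $\nu$ and $z$ is uniform on their annihilator. We may therefore bound the remaining failure probabilities in that model.

The standard net estimate for subgaussian matrices (Vershynin (2012), proof of Theorem 5.39) shows that (2.4) fails for $S$ with probability at most $2\cdot9^te^{-c\mu^2tm}$. This is at most $N^{-2t}$ if $C_0$ is large.

For $|S|=s$ we require two further properties.

(i) *If $y\in\mathbb Z^m$ has $\langle y,z\rangle\equiv0$ and $|y|\le m^{3/2}$, and lies within $\delta_0\sqrt m$ of the real span of $(b_j)_{j\in S}$, then $y$ lies in their span modulo $P$.*

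The candidates $y$ are covered by $(3m/\delta_0)^s$ balls of radius $2\delta_0\sqrt m$. Two integer points in one ball differ by a vector of $\ell_1$ norm at most $16\delta_0^2m$. So each ball holds at most $e^{m/50}$ integer points if $\delta_0$ is small. A candidate outside the span modulo $P$ is orthogonal to $z$ with probability $1/P$. Thus (i) fails with probability at most $(3m/\delta_0)^se^{-2m/25}$.

(ii) *If $\gamma\in[-\frac12,\frac12]^S$ and $|\gamma|_1\ge\frac14$, then some coordinate of $\sum\gamma_jb_j$ is at distance at least $1/(16s)$ from $\mathbb Z$.*

For a fixed such $\gamma$, some $|\gamma_j|\ge1/(4s)$. Condition on the vectors other than $b_j$. The coordinates of the sum are then independent, and each is at distance at least $1/(8s)$ from $\mathbb Z$ with probability at least $1/4$. A net of $\ell_1$ mesh $1/(16s)$ shows that (ii) fails with probability at most $(Cs^2)^s(3/4)^m$.

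There are at most $N^t$ sets of size $t$. For large $C_0$, all these failure probabilities sum to less than one. Fix an outcome with no failure. By (2.4), the $b_j$ are nonzero and distinct up to sign.

To prove b), choose $S$ of size $s$ containing the support of $\zeta$, and put $y=\xi/\kappa$. By (i), $y=\sum_Sk_jb_j+Py'$ with integers $|k_j|\le P/2$ and $y'\in\mathbb Z^m$. Every coordinate of $\sum(k_j/P)b_j$ is then within $m^{3/2}/P<1/(16s)$ of an integer. By (ii), $|k/P|_1<\frac14$, which forces $y'=0$. So $\xi=Ak$, and (2.4) gives $|k-\zeta|\le2|A(k-\zeta)|\le\frac12$. $\square$

We use two consequences of (2.4). The entries of $A^{\mathsf T}A-I$ are at most $2\mu$ in absolute value. So for every $w\in\mathbb R^N$,

$$|w|^2\le|Aw|^2+2\mu|w|_1^2. \tag{2.5}$$

If $\zeta$ has at most $s$ nonzero entries, then

$$|A\zeta|^2\le|\zeta|^2+9\mu|\zeta|\,|\zeta|_1. \tag{2.6}$$

To see (2.6), order the entries by decreasing absolute value and split $\zeta$ into consecutive blocks $\zeta^{(q)}$ of length $2^q$, $q\ge0$. Adding block $q$ to the earlier blocks changes the quadratic form of $A^{\mathsf T}A-I$ by at most $2\mu2^{(q+1)/2}|\zeta||\zeta^{(q)}|$. Now sum over $q$, using $|\zeta^{(0)}|\le|\zeta|_1$ and $2^{q/2}|\zeta^{(q)}|\le2|\zeta^{(q-1)}|_1$ for $q\ge1$.

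**Theorem 2** For every sufficiently large $n$ there is a design of size $n$ with

$$\frac{R_L}{R}\ge\frac{(\log n)^{1/4}}{(\log\log n)^8}.$$

For infinitely many $n$ it is an equally spaced grid on a torus, with a translation invariant pseudometric.

**Proof** Put

$$r=\lceil2K\ell^4\rceil,\qquad N=\lceil e^{8r^2}\rceil,\qquad \tau=\frac1{K\ell^4},\qquad L=K\ell^2(\log N)^{1/2},$$

$$s=\lceil2L^2/\tau^2\rceil,\qquad m=\lceil C_0s\log N\rceil .$$

Then $m\le CK^8\ell^{28}$. For large $K$ we have $4r\le s$, $L\le m\le N$ and

$$13\mu L\le\tau/2. \tag{2.7}$$

Take the vectors of Proposition 3. We verify the hypothesis of Proposition 2 for a layer $v$ of size $p$.

*Step 1. Smoothing.* Translation by $2\pi z/(\kappa P)$ moves each point a $\Delta$-distance zero. So $v$ is invariant under it, and the spectrum of $v$ lies in $\Lambda$. Define $g$ by

$$\hat g(\xi)=\exp\big(-|\xi|^2/(K\ell^2)^2\big)\,\hat v(\xi).$$

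This is convolution with a probability measure. Hence $0\le g\le1$, and (2.1) holds for $g$ with the convolved field, which we again call $w$. Since $\|\nabla v\|^2\le8K^2p$,

$$\|v-g\|^2\le8p/\ell^4,\qquad |\hat g(\xi)|\le|\hat v(\xi)|/N\quad\text{for }|\xi|>L. \tag{2.8}$$

*Step 2. Two multipliers.* Fix a smooth even function $\chi$ which is nondecreasing on $[0,\infty)$, equals 0 on $[-1,1]$, and equals 1 outside $[-2,2]$. Choose an integer $q$ with $2L\le2^q\tau\le4L$, so that $q\le C\ell$. Put

$$\theta(t)=t\chi(t/\tau),\qquad \sigma(t)=\operatorname{sign}(t)\big[\chi(t/\tau)-\chi(t/(2^q\tau))\big].$$

Write $t_j=\langle\xi,a_j\rangle$. Define real vector fields $h=(h_j)$ and $y=(y_j)$ by

$$\hat h_j(\xi)=i\theta(t_j)\hat g(\xi),\qquad \hat y_j(\xi)=i\sigma(t_j)\hat g(\xi).$$

A multiplier which is a function of $t_j$ acts by convolution along the direction $a_j$. Now $t-\theta(t)$ is $\tau$ times a dilate of a fixed smooth function of compact support, and $\sigma$ is a sum of $q$ dilates of another such function. Since $|g|\le1$, we have pointwise

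$$|\langle\nabla g,a_j\rangle-h_j|\le C\tau,\qquad |y_j|\le C\ell. \tag{2.9}$$

*Step 3. The frequencies of $g$ are close to sparse combinations.* We have $|\nabla g|^2=\sum_jw_j\langle\nabla g,a_j\rangle$. Therefore (2.1), (2.9) and (2.5) give

$$\langle w,h\rangle\ge\|\nabla g\|^2-C\tau Kp,\qquad \|w\|^2\le\|\nabla g\|^2+C\mu K^2p .$$

By (2.7), $\mu K\le\tau$. Hence

$$\|w-h\|^2\le\|h\|^2-\|\nabla g\|^2+C\tau Kp. \tag{2.10}$$

Let $|\xi|\le L$. Fewer than $s$ indices have $|t_j|>\tau$, because $s$ of them would give $s\tau^2<2L^2$ by (2.4). So the vector

$$\zeta_\xi=\big(t_j\chi(t_j/\tau)^2\big)_{j\le N}$$

has fewer than $s$ nonzero entries, and $|\zeta_\xi|^2\le\sum_j\theta(t_j)^2\le2L^2$. Also $\langle\xi,A\zeta_\xi\rangle=\sum_j\theta(t_j)^2$. Expanding the square and using (2.6),

$$|\xi-A\zeta_\xi|^2\le|\xi|^2-\sum_j\theta(t_j)^2+13\mu L|\zeta_\xi|_1. \tag{2.11}$$

Define

$$D=\|w-h\|^2+\sum_{|\xi|\le L}|\hat g(\xi)|^2\,|\xi-A\zeta_\xi|^2,\qquad U=\langle h,y\rangle .$$

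For every $t$ we have $\theta(t)\sigma(t)\ge\tau\sigma(t)^2$. For $|\xi|\le L$ we have $|t_j|\le2L$, and hence $\sum_j\theta(t_j)\sigma(t_j)=|\zeta_\xi|_1$. Consequently

$$\sum_{|\xi|\le L}|\hat g(\xi)|^2|\zeta_\xi|_1\le U,\qquad \|y\|^2\le U/\tau. \tag{2.12}$$

By (2.8), the frequencies with $|\xi|>L$ contribute at most $2N^{-1}\|\nabla v\|^2\le\tau Kp$ to $\|h\|^2$. Multiply (2.11) by $|\hat g(\xi)|^2$, sum over $|\xi|\le L$, and add (2.10). With (2.7) and (2.12) this gives

$$D\le\tfrac12\tau U+C\tau Kp .$$

On the other hand, by (2.1), (2.9) and (2.12),

$$U=\langle w,y\rangle+\langle h-w,y\rangle\le C\ell Kp+(DU/\tau)^{1/2},$$

so that $U\le C\ell Kp+D/\tau$. Together these two inequalities give

$$D\le Cp/\ell^3,\qquad U\le C\ell Kp. \tag{2.13}$$

Call $\xi\in\Lambda$ *good* if

$$|\xi|\le L,\qquad |\xi-A\zeta_\xi|\le\delta_0,\qquad |\zeta_\xi|_1\le K\ell^4 .$$

By (2.8), (2.12), (2.13) and Markov's inequality, the other frequencies carry at most $Cp/\ell^3$ of $\|g\|^2$.

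By Proposition 3 b), a good $\xi$ equals $Ak$ for an integer vector $k$ with $|k-\zeta_\xi|\le\frac12$. Thus $|\zeta_{\xi,j}|\ge|k_j|/2$ for every $j$, and

$$|k|_1\le r,\qquad |\theta(t_j)|\ge\tfrac12\ \text{ whenever }k_j\ne0. \tag{2.14}$$

*Step 4. Few indices are involved.* Here we follow Friedgut (1998). Let

$$\Psi=\{e_{Ak}:k\in\mathbb Z^N,\ |k|_1\le r\},$$

and let $\Pi$ be the orthogonal projection onto its span.

By (2.4), $Ak\ne0$ whenever $k\in\mathbb Z^N$ and $0<|k|_1\le4r$. So $F=\sum c_ke_{Ak}$ in the span of $\Psi$ has the same $L_2$ and $L_4$ norms as $\sum c_ke^{i\langle k,x\rangle}$ on the standard $N$-dimensional torus. The Poisson kernel of radius $3^{-1/2}$ is a contraction from $L_2$ to $L_4$ of the circle (Weissler (1980)), and hence the same holds on products of circles. Thus $\|F\|_{L_4}\le3^{r/2}\|F\|$. By duality, with $I_j=\int|w_j|$,

$$\|\Pi w_j\|^2\le3^r\|w_j\|_{L_{4/3}}^2\le3^r(2K)^{1/2}I_j^{3/2}.$$

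Let $J=\{j:I_j\ge e^{-4r}\}$. Since $\sum I_j\le2Kp$, we have $|J|\le2Ke^{4r}$. By (2.14), the part of $\|g\|^2$ carried by good frequencies $Ak$ with $k$ not supported in $J$ is at most

$$4\sum_{j\notin J}\|\Pi h_j\|^2\le8D+8\sum_{j\notin J}\|\Pi w_j\|^2\le8D+8(3e^{-2})^r(2K)^{3/2}p\le Cp/\ell^3 .$$

At most $(2|J|+1)^r\le e^{5r^2}$ good frequencies remain. The part of $g$ on these frequencies is within $C\sqrt p\,\ell^{-3/2}$ of $v$, and its coefficients have $\ell_1$ norm at most $V=e^{5r^2/2}$.

*Step 5. Conclusion.* Since $|\Psi|\le(2N+1)^r$, condition (2.2) holds for large $K$. Proposition 2 gives $R_L/R\ge cK^2$ on the grid, and on some design of every size $n\ge Q^m$. Here $\log Q^m\le CK^8\ell^{29}$.

Given $n$, take the largest power of two $K$ for which $Q^m\le n$. Then $K^2\ge c(\log n)^{1/4}(\log\log n)^{-29/4}$, which proves the theorem. $\square$

### c) The standard torus

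If the number of design points is unrestricted, we may take $m=N$ and let the $a_j$ be the coordinate vectors. This shows that the exponent in Theorem 1 is optimal, even with $R$ in place of $B$.

**Theorem 3** There is a sequence of designs with $R\to\infty$ and

$$\frac{R_L}{R}\ge c\,\frac{(\log R)^2}{(\log\log R)^8}.$$

**Proof** For $b:\{0,1\}^t\to\{0,1\}$, let $\hat b(S)$ be its Walsh coefficients and let $I(b)=4\sum|S|\hat b(S)^2$ be its total influence. Theorem 1.3 of Kelman et al. (2020) states that for every integer $r$,

$$\sum_{|S|\le r}\hat b(S)^2\log\frac1{\hat b(S)^2}\le C\sum_{|S|\le r}|S|\log(|S|+1)\,\hat b(S)^2+CI(b).$$

Take $r=\lceil K\ell^4\rceil$, and keep only the coefficients with $|S|\le r$ and $\hat b(S)^2\ge e^{-r}$. They have $\ell_1$ norm at most $V=e^{r/2}$, and the squared error is at most $CI(b)(\log r)/r$.

Let $m=N=\lceil e^{2r}\rceil$ and $\kappa=1$, and let $v$ be a layer of size $p$. Expand each $x_j/2\pi$ in binary, and call its first $q=\lceil\log_2(4\pi K^3)\rceil$ digits leading. Fix the other digits and a level $u\in(0,1)$. Then $b=1\{v>u\}$ is a function of the $Nq$ leading digits.

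Changing digit $l$ of $x_j$ moves $x_j$ within a dyadic interval of length $2\pi2^{1-l}$. So the average of $I(b)$ over $u$ and the other digits is at most

$$\sum_{j,l}2\pi2^{1-l}\int|\partial_jv|\le8\pi Kp .$$

The average of $b$ itself differs from $v$ by at most $K^{-2}\le\sqrt p/K$. Average the truncated expansions and apply Jensen's inequality. This puts $v$ within $C\sqrt p\,\ell^{-3/2}$ of a Walsh polynomial of degree at most $r$ whose coefficients have $\ell_1$ norm at most $V$.

Here $|\Psi|\le(Nq+1)^r$, so (2.2) holds. Proposition 2 gives $R_L/R\ge cK^2$ and $\log R\le CK\ell^4$. Finally, $R\to\infty$ by Theorem 1, because $R_L\ge N/3$. $\square$

**Conjecture**

We do not believe that the exponent $\frac14$ in (0.2) is optimal. On a torus like that of Proposition 3 there are two natural families of Lipschitz functions with about $N$ free parameters. Perturbations supported on cells cut out by $\log N$ of the phases have height about $1/\log N$. Random combinations of all $N$ characters should be admissible at height about $(m^{-1}\log N)^{1/2}$. These heights agree when $\log N=m^{1/3}$. On this heuristic basis we conjecture that the supremum in (0.2) is $(\log n)^{2/3+o(1)}$.
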